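# Reverse 2-Median Problem on Cycles with Linear Costs: The Exponent Is 2 under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burkard, Gassner and Hatzl solved the reverse 2-median problem on trees with unit costs in $\mathcal O(n\log n)$ time. We show that this bound extends to any fixed number of different linear cost coefficients, but that it does not extend to cycles unless the Strong Exponential Time Hypothesis (SETH) fails. Under SETH, the problem on a cycle has no $\mathcal O(n^{2-\varepsilon})$ algorithm, even if the cost coefficients are arbitrarily close to 1 and the number of their values depends only on $\varepsilon$. An $\mathcal O(n^2\log n)$ algorithm for arbitrary linear costs shows that the exponent is tight. For unit costs on cacti with one cycle, a randomized reduction from the detection of four-term arithmetic progressions is given. Finally, it is shown unconditionally that on a path with unit costs the optimal value, as a function of the budget, has $\Theta(n^2\alpha(n))$ linear pieces in the worst case, where $\alpha$ is the inverse Ackermann function.

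**Keywords:** Reverse optimization, median problems, lower bounds, parametric optimization.

## 1 Introduction

Facilities that have been built can rarely be moved, but the network around them can often be improved. In the reverse $p$-median problem, $p$ facilities are fixed and a budget is spent on shortening edges. The aim is to minimize the total weighted distance from the vertices to their closest facilities.

Berman, Ingco and Odoni [2] treated one facility on a tree. Burkard, Gassner and Hatzl [3] proved strong $\mathcal{NP}$-hardness on general graphs and gave a linear time algorithm for one facility on a cycle with unit costs. In [4] they solved the reverse 2-median problem on trees and the reverse 1-median problem on cacti with one cycle. Their algorithms take $\mathcal O(n\log n)$ time for unit costs and $\mathcal O(n^2)$ time for linear costs, and they asked about further graph classes and cost functions. Wang and Bai [13] obtained a strongly polynomial algorithm for two facilities on a cycle by passing to three facilities on a path.

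This paper investigates how far the near-linear running time of [4] can be extended. The two problems solved there are exactly those in which identifying the facilities leaves one independent cycle. The next case, with two independent cycles, comprises three facilities on a tree, two facilities on a cactus with one cycle, and one facility on a connected graph with $n+1$ edges. We are not aware of earlier polynomial lower bounds for these problems. The following results are obtained.

* For linear costs all three problems can be solved in $\mathcal O(n^2\log n)$ time (Theorem 5.2). Under SETH none of them can be solved in $\mathcal O(n^{2-\varepsilon})$ time (Theorem 3.2). The lower bound already holds for two facilities on a cycle, with a number of nearly equal cost coefficients that depends only on $\varepsilon$. For such costs, two facilities on a tree still require only $\mathcal O(n\log n)$ time.
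* For unit costs, the reverse 2-median problem on cacti with one cycle is at least as hard as detecting a four-term arithmetic progression among $n$ integers of polynomial size (Theorem 3.4). The reduction is randomized and loses logarithmic factors.
* The algorithm of [4] cannot be extended to produce the optimal values for all budgets in subquadratic time. Even on a path with unit costs, this function can have $\Omega(n^2\alpha(n))$ pieces, and this bound is tight (Theorem 4.2).

Section 2 states the problem and gives the transformation on which all constructions rest. The lower bounds on the running time are proved in Section 3. Section 4 treats the dependence on the budget, and Section 5 contains the algorithm.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected graph with $n$ vertices, vertex weights $w_v\ge0$ and a set $S$ of $p$ facilities. Every edge has a length $l_e$, a reduction bound $u_e\in[0,l_e]$ and a cost coefficient $C_e>0$. Write $d^{l-x}(v,S)$ for the distance from $v$ to the closest facility under the lengths $l_e-x_e$. For a budget $B\geq 0$ the task is to compute

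$$
z(B)=\min\Big\{\sum_{v\in V}w_v\,d^{l-x}(v,S):\ \sum_{e\in E}C_ex_e\le B,\ \ 0\le x_e\le u_e\Big\}.
$$

In the *unit cost model* all $C_e$ equal 1.

Identifying facilities with each other does not change $z(B)$. If all of them are identified, we obtain a multigraph in which every spanning tree omits $q=|E|-n+p$ edges. For fixed $x$ the best way to route the weights is along a shortest path tree. For a fixed tree the best $x$ solves a continuous knapsack problem. As in [4], this yields the following.

**Observation 2.1.** *For fixed $q$, the value $z(B)$ is the minimum of the optimal values of $\mathcal O(n^q)$ continuous knapsack problems with capacity $B$ and $\mathcal O(n)$ items each.*

An instance is called *polynomially bounded* if its data are rational and their absolute values and common denominator are $n^{\mathcal O(1)}$. The lower bounds of Section 3 concern such instances on a word RAM. The upper bounds count arithmetic operations and comparisons, each of which takes constant time on such instances.

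### 2.1 Arms and Bridges

We show that the following nonconvex programs can be written as reverse median problems.

**Definition 2.2.** An *arm program* consists of

* a finite index set $J$, partitioned into possibly empty sets $J_a$;
* for each $j\in J$, a number $C_j>0$ and a convex piecewise linear function $F_j$ on a compact interval $I_j$;
* a set $\mathcal B$ of pairs $(a,b)$ with $a\ne b$, each with a convex piecewise linear function $H_{ab}:\mathbb R\to\mathbb R$.

With $Y_a=\sum_{j\in J_a}y_j$, its objective function and its optimal value are

$$
\Psi(y)=\sum_{j\in J}F_j(y_j)-\sum_{(a,b)\in\mathcal B}H_{ab}(Y_a-Y_b),
$$

$$
\Phi(\beta)=\min\Big\{\Psi(y):\ y_j\in I_j,\ \sum_{j\in J}C_jy_j=\beta\Big\}.
$$

The associated network has, for every $a$, a path from a facility $v_a$ to a vertex $o_a$, called an *arm*. If $J_a$ is empty, then $o_a=v_a$. For every $(a,b)\in\mathcal B$ it has a path from $o_a$ to $o_b$, called a *bridge*. The network may be disconnected. It will be made connected later by identifying facilities.

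**Lemma 2.3.** *Let $\beta_0=\sum_jC_j\min I_j$. The data of this network and constants $K,M$ can be chosen so that all cost coefficients are among the $C_j$ and*

$$
z(\beta-\beta_0)=K-M\beta+\Phi(\beta) \tag{1}
$$

*for every $\beta$ for which the arm program is feasible.*

*Proof.* For every linear piece of $F_j$ with $j\in J_a$, arm $a$ receives an edge $e$. We set $C_e=C_j$, and both $l_e$ and $u_e$ equal the width of the piece. Let $\sigma_e$ be the slope of the piece and $E_j$ the set of edges belonging to $F_j$. The order of the edges on the arm is fixed below. Given a reduction $x$, put

$$
y_j=\min I_j+\sum_{e\in E_j}x_e .
$$

Then $x$ costs $\sum_jC_jy_j-\beta_0$. The reduced length of arm $a$ is $D_a=\Lambda_a-Y_a$, where $\Lambda_a=\sum_{j\in J_a}\max I_j$.

Write $H_{ab}(\zeta)$ as an affine function plus $\sum_ic_i|\zeta-\zeta_i|$, where the $\zeta_i$ are its breakpoints and $c_i>0$. Let $L$ exceed all arm lengths and all numbers $|\zeta_i-\Lambda_a+\Lambda_b|$. The bridge $(a,b)$ has total length $2L$, and its edges have $u_e=0$. For each $i$ it contains a vertex of weight $2c_i$ at distance

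$$
p_i=L+\tfrac12(\zeta_i-\Lambda_a+\Lambda_b)
$$

from $o_a$. A bridge is longer than any arm, so every vertex of arm $a$ is served by $v_a$. The distance from the $i$-th bridge vertex to its closest facility is therefore

$$
\min\{D_a+p_i,\ D_b+2L-p_i\}=L+\tfrac12(D_a+D_b)-\tfrac12|Y_a-Y_b-\zeta_i| .
$$

Consequently the inner vertices of all bridges together contribute

$$
K_1+\sum_{j\in J}\kappa_jy_j-\sum_{(a,b)\in\mathcal B}H_{ab}(Y_a-Y_b) \tag{2}
$$

to the objective, for certain constants $K_1$ and $\kappa_j$.

For $e\in E_j$ put $W_e=MC_j+\kappa_j-\sigma_e$, with $M$ so large that all $W_e$ are positive. We now use the sorting construction of [4, Section 2.1]. Arrange the edges $e_1,\dots,e_r$ of each arm by nonincreasing $W_e$, starting at the facility. Give the far endpoint of $e_i$ the weight $W_{e_i}-W_{e_{i+1}}\ge0$, where $W_{e_{r+1}}=0$. The facilities get weight 0. Exactly the weight $W_e$ of arm vertices travels through $e$, so the arms contribute $\sum_eW_e(l_e-x_e)$. Adding (2), the objective becomes

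$$
K_2-M\sum_jC_jy_j+\sum_j\sum_{e\in E_j}\sigma_ex_e-\sum_{(a,b)\in\mathcal B}H_{ab}(Y_a-Y_b)
$$

for a constant $K_2$.

By convexity, the minimum of $\sum_{e\in E_j}\sigma_ex_e$ for given $y_j$ is $F_j(y_j)-F_j(\min I_j)$. Further reductions never increase a distance, and $\beta-\beta_0\le\sum_eC_eu_e$. Hence some optimal solution uses the whole budget, and (1) follows. □

Suppose that the numbers of indices and arms are fixed and that the functions have $n$ pieces in total. Then the network has $\mathcal O(n)$ vertices and is computed, together with $K$ and $M$, in $\mathcal O(n\log n)$ time. Polynomially bounded programs yield polynomially bounded instances.

### 2.2 Two Approximations of the Parabola

For a finite nonempty set $X\subset\mathbb R$, let $P_X$ be the function on $[\min X,\max X]$ that interpolates $y^2$ linearly between the points of $X$. Let $T_X(y)=\max_{x\in X}(2xy-x^2)$. Both functions are convex and have at most $|X|$ pieces. They satisfy

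$$
P_X(y)=y^2+(y-x)(x'-y),\qquad T_X(y)=y^2-\operatorname{dist}(y,X)^2, \tag{3}
$$

where $x\le y\le x'$ are the neighbours of $y$ in $X$.

## 3 Lower Bounds

### 3.1 Reverse 2-Median Problem on Cycles

In Max-$k$-SAT we are given $\mu\geq 1$ distinct clauses with at most $k$ literals each over $\nu$ variables. The task is to find the minimum number of clauses violated by an assignment. SETH [10] asserts that for every $\gamma>0$ there is a $k$ for which even the satisfiability of such formulas cannot be decided in $\mathcal O(2^{(1-\gamma)\nu})$ time.

We split the variables into two halves, as Williams does in [15], and encode assignments by residues, an idea that goes back to Stockmeyer and Meyer [12]. The cost coefficients will decide which variables a group of edges can read.

**Encoding.** Fix $k$ and a constant $g\ge k$. Divide the variables into $2g$ blocks of size at most $h=\lceil\nu/(2g)\rceil$. Let $m_i$ be the smallest power of the $i$-th prime that is at least $2^h$. A residue modulo $m_i$ defines an assignment of block $i$ through its last binary digits. Put

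$$
N_1=m_1\cdots m_g,\qquad N_2=m_{g+1}\cdots m_{2g},\qquad N=\max\{N_1,N_2\}=\Theta(2^{\nu/2}).
$$

Throughout this subsection, $s$ and $t$ are integers with $0\le s<N_1$ and $0\le t<N_2$. The pair $(s,t)$ assigns $s\bmod m_i$ to block $i\le g$ and $t\bmod m_i$ to block $i>g$. By the Chinese remainder theorem, every assignment arises in this way.

Allocate every clause to one $k$-element set $Q\subseteq\{1,\dots,2g\}$ that includes the blocks of its variables. For every $k$-element set $Q$ let $m_Q=\prod_{i\in Q}m_i$. Choose the integer $b_Q\in[m_Q,2m_Q)$ that satisfies, for all $i\in Q$,

$$
b_Q\equiv-1\pmod{m_i}\ \text{ if } i\le g,\qquad b_Q\equiv0\pmod{m_i}\ \text{ if } i>g.
$$

Define the cost coefficient

$$
C_Q=1+1/b_Q .
$$

Consider the integer $r=b_Q(s+C_Qt)=b_Qs+(b_Q+1)t$. For $i\in Q$ it is congruent modulo $m_i$ to $-s$ if $i\le g$, and to $t$ if $i>g$. Thus $r$ determines the assignment of all blocks in $Q$.

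For an arbitrary integer $r$, give block $i\in Q$ the residue of $-r$ if $i\le g$ and the residue of $r$ otherwise. Let $f_Q(r)$ be the number of clauses allocated to $Q$ that are then violated. The assignment $(s,t)$ violates exactly

$$
f(s,t)=\sum_Qf_Q\big(b_Q(s+C_Qt)\big)
$$

clauses.

**The arm program.** Let $\theta=1/(\mu\max_Qb_Q^2)$ and

$$
X_Q=\{r/b_Q:\ r\in\mathbb Z,\ |r|\le3Nb_Q\}.
$$

For every $Q$ we put an index $(Q,+)$ into $J_1$ and an index $(Q,-)$ into $J_2$, both with cost coefficient $C_Q$. We set $F_{Q,-}=P_{X_Q}$ and let $F_{Q,+}$ interpolate the values $y^2+\theta f_Q(b_Qy)$ for $y\in X_Q$. The second differences of these values are at least $2/b_Q^2-2\theta\mu\ge0$, so $F_{Q,+}$ is convex.

Let $C\in\mathbb R^{J_1\cup J_2}$ be the vector of cost coefficients, and let $\eta$ be the vector with entries $1$ on $J_1$ and $-1$ on $J_2$. Then $\langle\eta,C\rangle=0$ and $Y_1-Y_2=\langle\eta,y\rangle$. Define

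$$
H_{12}(\zeta)=\max_s\big(2s\zeta-s^2\|\eta\|^2\big),\qquad H_{43}(\zeta)=\max_t\big(2t\zeta-t^2\|C\|^2\big).
$$

The set $J_4$ is empty. The set $J_3$ consists of one index $0$ with cost coefficient 1 and $F_0=0$ on $[-12N|J_1|,\,12N|J_1|]$. We take $\mathcal B=\{(1,2),(4,3)\}$ and $\beta=0$.

The constraint of the program reads $y_0=-\langle C,y\rangle$. Since $|\langle C,y\rangle|\le12N|J_1|$, it does not restrict the other variables. After eliminating $y_0$ we have

$$
\Psi(y)=\sum_{j\in J_1\cup J_2}F_j(y_j)-H_{12}(\langle\eta,y\rangle)-H_{43}(\langle C,y\rangle).
$$

**Lemma 3.1.** *We have $\Phi(0)=\theta\min_{s,t}f(s,t)$, and the optimum is attained at a point of the form $s\eta+tC$.*

*Proof.* For given $s,t$ put $y^*=s\eta+tC$. Orthogonality gives $\|y^*\|^2=s^2\|\eta\|^2+t^2\|C\|^2$, and therefore

$$
\Psi(y)=\min_{s,t}\sum_{j\in J_1\cup J_2}\big(F_j(y_j)-2y_j^*y_j+(y_j^*)^2\big). \tag{4}
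$$

Fix $s,t$ and minimize the summands separately. For $j=(Q,\pm)$ we have $y_j^*=\pm s+C_Qt\in X_Q$. The summand is linear between consecutive points of $X_Q$. At $y_j\in X_Q$ it equals $(y_j-y_j^*)^2$, plus the term $\theta f_Q(b_Qy_j)\in[0,1/b_Q^2]$ if $j\in J_1$.

Distinct points of $X_Q$ are at least $1/b_Q$ apart, so $y_j=y_j^*$ is a minimizer. The minimum of the sum in (4) is thus $\theta f(s,t)$. □

The network of Lemma 2.3 consists of a path from $v_1$ to $v_2$ and a path from $v_3$ to $v_4$. Joining them in different ways gives the main result.

**Theorem 3.2.** *Assume SETH. For every $\varepsilon>0$ there is a constant $d$ such that, for every $\delta>0$, none of the following problems can be solved in $\mathcal O(n^{2-\varepsilon})$ time on polynomially bounded instances with at most $d$ different cost coefficients, all in $[1,1+\delta]$:*

1. *the reverse 2-median problem on a cycle;*
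2. *the reverse 3-median problem on a path;*
3. *the reverse 1-median problem on a cactus with two cycles;*
4. *the computation of $z(B)$ for $n$ given budgets on a path with a facility at each end.*

*More precisely, let $0<\varepsilon<1$, $g=\lceil2k/\varepsilon\rceil$ and $d=\binom{2g}k+1$. Then, unconditionally, such an algorithm solves Max-$k$-SAT in $\mathcal O(2^{(1-\varepsilon^2/4)\nu})$ time.*

*Proof.* Identifying $v_2$ with $v_3$ gives an instance of problem 2. Identifying also $v_1$ with $v_4$ gives problem 1, and identifying all four facilities gives problem 3. In each case, $(z(-\beta_0)-K)/\theta$ is the minimum number of violated clauses by Lemmas 2.3 and 3.1.

For problem 4, apply Lemma 2.3 to the program formed by arms 1 and 2 and the bridge $(1,2)$ alone. Let $\Phi'$ be its value function. By Lemma 3.1, $\Phi(0)$ is the minimum of $\Phi'(\beta)-H_{43}(\beta)$ over the $N_2\le n$ feasible values $\beta=t\|C\|^2$. By (1), each of these requires one budget.

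There are at most $d$ cost coefficients. They lie in $[1,1+2^{-kh}]$, and hence in $[1,1+\delta]$ once $\nu$ is large. We have $n\ge N$ and $b_Q=\mathcal O(2^{kh})$, and the number of sets $Q$ is constant, so the instance is polynomially bounded. Its size is

$$
n=\mathcal O(N2^{kh})=\mathcal O\big(2^{(1+k/g)\nu/2}\big)=\mathcal O\big(2^{(1+\varepsilon/2)\nu/2}\big),
$$

and it is constructed in $n\,\nu^{\mathcal O(1)}$ time. The total running time is therefore $\mathcal O(n^{2-\varepsilon})=\mathcal O(2^{(1-\varepsilon^2/4)\nu})$. The first assertion follows by taking the $k$ that SETH provides for $\gamma=\varepsilon^2/4$. □

### 3.2 Unit Costs on Cacti with One Cycle

The preceding construction depends on small differences between the cost coefficients. For unit costs we start from a different problem. In *4-AP detection* one has to decide whether a set of $m$ integers in $[0,U]$, where $2\le U=m^{\mathcal O(1)}$, contains a nonconstant arithmetic progression of length four.

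Dutta, Polak and Schmidt [6] report that only the quadratic algorithm is known for this problem. However, its dense special case (see [6]) and 3SUM [1] have recently been solved in truly subquadratic time. We therefore state the result as a reduction and make no hardness assumption.

By colour coding [6, Lemma 4.1], it suffices to solve $\mathcal O(\log m)$ instances of the following form. Given sets $A_0,\dots,A_3$ with $m$ integers from $[0,U]$ in total, decide whether there are $a_j\in A_j$ with

$$
a_0-2a_1+a_2=a_1-2a_2+a_3=0. \tag{5}
$$

Put $R=2U+1$ and $\omega=(R,\,1-2R,\,R-2,\,1)$. Then (5) is equivalent to $\sum_j\omega_ja_j=0$. Moreover, $|\omega_ja_j|\le\Delta:=2RU$.

We first apply a hashing step familiar from 3SUM (see Chan and He [5]). Choose $\pi$ uniformly among the first $\lceil2m\log_2U\rceil$ primes, so that $\pi=\mathcal O(m\log^2m)$. Delete from each $A_j$ all elements that are congruent modulo $\pi$ to another element of $A_j$. A fixed solution of (5) is destroyed only if $\pi$ divides one of at most $m$ nonzero differences. Each difference has at most $\log_2U$ prime divisors, so the solution survives with probability at least $1/2$. If a set becomes empty, we answer no.

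The construction rests on the following identity. If $y_0+y_1+y_2+y_3=0$, then

$$
252y_0^2+42y_1^2+36y_2^2+63y_3^2=42(y_0-y_2)^2+56(y_0-y_3)^2+(14y_0+6y_2+7y_3)^2. \tag{6}
$$

Indeed, after eliminating $y_1$ both sides equal

$$
294y_0^2+78y_2^2+105y_3^2+84(y_0y_2+y_0y_3+y_2y_3).
$$

Let $\lambda=(1,2,-7,4)$. If $i_0,\dots,i_3$ is an arithmetic progression, the numbers $y_j=\lambda_ji_j$ have sum zero and make the last square in (6) vanish.

Put $\rho=(252,42,36,63)$, $\Gamma=600\Delta^2$ and

$$
X_j=\{\Gamma\lambda_ji+\omega_ja:\ a\in A_j,\ 0\le i<4\pi,\ i\equiv a \ (\mathrm{mod}\ \pi)\},
$$

$$
Z=\{\Gamma i:\ i\in\mathbb Z,\ |i|\le32\pi\}.
$$

Every $i$ occurs with at most one $a\in A_j$. Hence distinct points of $X_j$ are at least $\Gamma-2\Delta\ge\Gamma/2$ apart.

Consider the arm program with $J_j=\{j\}$, $C_j=1$ and $F_j=\rho_jP_{X_j}$ for $j=0,\dots,3$. Its two bridges carry $H_{02}=42\,T_Z$ and $H_{03}=56\,T_Z$. For $\beta=0$, equations (3) and (6) give

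$$
\begin{aligned}
\Psi(y)={}&\sum_{j=0}^3\rho_j\big(P_{X_j}(y_j)-y_j^2\big)+42\operatorname{dist}(y_0-y_2,Z)^2\\
&+56\operatorname{dist}(y_0-y_3,Z)^2+(14y_0+6y_2+7y_3)^2 .
\end{aligned} \tag{7}
$$

All terms in (7) are nonnegative.

**Lemma 3.3.** *The remaining sets contain a solution of (5) if and only if the program is feasible for $\beta=0$ and $\Phi(0)\le2\Gamma$.*

*Proof.* Let $a_0,\dots,a_3$ be a solution. The numbers

$$
i_j=(a_0\bmod\pi)+j\,\big((a_1-a_0)\bmod\pi\big)
$$

form an arithmetic progression in $[0,4\pi)$ and satisfy $i_j\equiv a_j\pmod\pi$. Thus the numbers $y_j=\Gamma\lambda_ji_j+\omega_ja_j$ lie in $X_j$ and have sum zero. The first sum in (7) vanishes. Both distances are at most $2\Delta$, and the last square is at most $(27\Delta)^2$. Hence $\Psi(y)\le(168+224+729)\Delta^2<2\Gamma$.

Now suppose that there is no solution, and let $y$ be feasible. Let $x_j\in X_j$ be nearest to $y_j$. Then $\sum_jx_j$ is a multiple of $\Gamma$ plus a nonzero integer of absolute value at most $4\Delta<\Gamma$. So $|\sum_jx_j|\ge1$, and $|y_j-x_j|\ge1/4$ for some $j$. The other neighbour of $y_j$ in $X_j$ is at distance at least $\Gamma/4$. By (3) and (7), $\Psi(y)\ge36\,\Gamma/16>2\Gamma$. □

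The network of Lemma 2.3 has unit costs, is polynomially bounded and has $\mathcal O(m\log^2m)$ vertices. Identifying $v_0$ with $v_1$ yields a tree with three facilities. Identifying also $v_2$ with $v_3$ yields a cycle with one pendant path and two facilities. Repeating the choice of $\pi$ independently $\mathcal O(\log m)$ times proves the next theorem.

**Theorem 3.4.** *Let $c\ge1$. Suppose that polynomially bounded unit cost instances of the reverse 2-median problem on cacti with one cycle, or of the reverse 3-median problem on trees, can be solved in $\mathcal O(n^c)$ time. Then 4-AP detection can be solved with high probability in $m^c(\log m)^{\mathcal O(1)}$ time.*

## 4 Structural Investigations

We now return to the problems of [4], that is, to $q=1$, and count the linear pieces of $z(B)$. Two results on lower envelopes are needed. By Hart and Sharir [9], the lower envelope of $m$ line segments has $\mathcal O(m\alpha(m))$ pieces. By Wiernik and Sharir [14], there are $m$ segments, no two overlapping, whose lower envelope has $\Omega(m\alpha(m))$ pieces.

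We construct a path with $\mathcal O(m)$ vertices for which $z(B)$ contains $m$ sheared copies of such an envelope. A similar replication was used for Minkowski sums by Har-Peled et al. [8].

Take the segments of [14]. Choose abscissae $\xi_1<\dots<\xi_r$, one inside each piece of the envelope and avoiding all endpoints and crossings, so that $r=\Omega(m\alpha(m))$. A small perturbation makes the slopes distinct without changing the lowest segment at any of these abscissae.

Extend segment $i$ by two rays to a convex function $\psi_i:\mathbb R\to\mathbb R$. If the rays are steep enough, the lowest function at each chosen abscissa is still the same. Then $\psi=\min_i\psi_i$ has different slopes at consecutive abscissae, and hence at least $r-1$ breakpoints between $\xi_1$ and $\xi_r$.

Let $\theta=1/200$. After scaling both axes we may assume that $\xi_1,\dots,\xi_r\in(-\theta,\theta)$, that $|\psi_i(0)|\le\theta$, and that all slopes lie in $[-\theta,\theta]$.

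Let $I=\{0,\frac12,1,\dots,m+1\}$, and put $\psi_i=\psi_1$ for $i\in I\setminus\{1,\dots,m\}$. Let $X=\{0,1,\dots,2m\}$ and $Z=\{-2m,\dots,2m\}$. The arm program has $J_1=\{1\}$, $J_2=\{2\}$, unit costs, $F_2=P_X$, $H_{12}=\frac12T_Z$ and

$$
F_1(y)=\max_{i\in I}\big(2iy-i^2+\psi_i(y-i)\big)\qquad(0\le y\le m+1).
$$

The function $F_1$ is a maximum of $\mathcal O(m)$ affine functions. The network is therefore a path with $\mathcal O(m)$ vertices and a facility at each end.

**Lemma 4.1.** *For $k\in\{m+1,\dots,2m\}$ and $|\xi|\le\theta$ we have $\Phi(k+\xi)=\frac12k^2+k\xi+\psi(\xi)$.*

*Proof.* Let $y_1+y_2=\beta=k+\xi$. By (3) and the parallelogram law,

$$
\Psi(y)-\tfrac12\beta^2=\big(F_1(y_1)-y_1^2\big)+\big(P_X(y_2)-y_2^2\big)+\tfrac12\operatorname{dist}(y_1-y_2,Z)^2, \tag{8}
$$

where

$$
F_1(y_1)-y_1^2=\max_{i\in I}\big(\psi_i(y_1-i)-(y_1-i)^2\big). \tag{9}
$$

We have to show that the minimum of (8) is $\psi(\xi)-\xi^2/2$. Write $y_2=j+\zeta$ with $j\in X$ and $|\zeta|\le1/2$. Then $y_1=i+\xi-\zeta$ with $i=k-j\in I$, and the second term of (8) equals $|\zeta|-\zeta^2$. We distinguish two cases.

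1. $|\zeta|>1/8$. The distance from $y_1$ to $I$ is at most $\min\{1/4,\,|\zeta|+\theta\}$. Hence (9) is at least $-2\theta-(|\zeta|+\theta)/4$. The second term of (8) is at least $|\zeta|/2$. So (8) exceeds $1/32-9\theta/4>2\theta\ge\psi(\xi)$.

2. $|\zeta|\le1/8$. The point of $Z$ nearest to $y_1-y_2$ is $i-j$. Thus (8) is at least
$$
\psi_i(\xi-\zeta)-(\xi-\zeta)^2+|\zeta|-\zeta^2+\tfrac12(\xi-2\zeta)^2=\psi_i(\xi-\zeta)+|\zeta|-\tfrac12\xi^2 .
$$
By the bound on the slopes, this is at least $\psi(\xi)-\xi^2/2$.

For equality, choose $i\in\{1,\dots,m\}$ with $\psi_i(\xi)=\psi(\xi)$ and take $y=(i+\xi,\,k-i)$. In (9), the index $i$ contributes $\psi(\xi)-\xi^2\ge-3\theta$. Every other index is at distance $\tau>2/5$ from $y_1$ and contributes at most $\theta+\theta\tau-\tau^2<-3\theta$. Hence (8) equals $\psi(\xi)-\xi^2+\xi^2/2$. □

By Lemmas 2.3 and 4.1, $z(B)$ has at least $m(r-1)=\Omega(m^2\alpha(m))$ breakpoints. Conversely, for $q=1$ Observation 2.1 expresses $z(B)$ as the lower envelope of $\mathcal O(n^2)$ segments. Since $\alpha(n^2)=\mathcal O(\alpha(n))$, we obtain the following.

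**Theorem 4.2.** *For the reverse 2-median problem on trees and the reverse 1-median problem on cacti with one cycle, both with linear costs, the maximum number of linear pieces of $z(B)$ is $\Theta(n^2\alpha(n))$. The lower bound is attained with unit costs on paths and on cycles, respectively.*

## 5 An $\mathcal O(n^2\log n)$ Algorithm

Let $q=2$. Solving the knapsack problems of Observation 2.1 one by one takes $\mathcal O(n^3)$ time. We show that after preprocessing each of them takes $\mathcal O(\log n)$ time.

Identify the facilities to a root and orient the edges arbitrarily. Let $\varphi$ be the flow that sends $w_v$ from every $v$ to the root along some spanning tree. Let $\chi^1,\chi^2\in\{0,\pm1\}^E$ be the two fundamental cycles of this tree. The flows with the same supplies are exactly

$$
\varphi(t)=\varphi+t_1\chi^1+t_2\chi^2,\qquad t\in\mathbb R^2.
$$

For fixed $x$ the objective equals $\min_t\sum_e(l_e-x_e)|\varphi_e(t)|$. The minimum is attained by the flow on a shortest path tree, which is the only flow vanishing on the two edges outside that tree. Call $t$ a *candidate* if it is the unique solution of $\varphi_e(t)=\varphi_{e'}(t)=0$ for some pair of edges. Then $z(B)$ is the minimum, over the $\mathcal O(n^2)$ candidates, of

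$$
\sum_el_e|\varphi_e(t)|-\max\Big\{\sum_e|\varphi_e(t)|\,x_e:\ \sum_eC_ex_e\le B,\ 0\le x\le u\Big\}. \tag{10}
$$

Partition the edges into at most nine classes according to $(\chi_e^1,\chi_e^2)$. Within a class we have $\varphi_e(t)=\varphi_e+\tau$, where $\tau$ depends only on $t$ and the class. After sorting each class by $\varphi_e$, the first sum in (10) is evaluated in $\mathcal O(\log n)$ time by binary search and prefix sums.

For the maximum, replace every edge with $u_e>0$ by two items of size $C_eu_e$ and efficiencies (profit per unit of size) $\pm(\varphi_e+\tau)/C_e$. Add one item of size $B$ and efficiency 0, in a class of its own. Filling the capacity $B$ greedily never uses an item of negative efficiency, and so it yields the maximum in (10).

Within a class, the efficiencies are $\mathcal O(n)$ affine functions of $\tau$. As $\tau$ increases, their sorted order changes by $\mathcal O(n^2)$ exchanges of neighbours, which a plane sweep lists in $\mathcal O(n^2\log n)$ time.

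Keep the current order, best item first, in a balanced binary tree of fixed shape. Each node stores one item, the total size of its subtree, and the total profit of its subtree as an affine function of $\tau$. An exchange affects only two paths to the root. By copying these paths, as in Sarnak and Tarjan [11], all versions are stored in $\mathcal O(n^2\log n)$ time and space. For a given $t$, the appropriate version for each class is found by binary search.

It remains to run the greedy method on a constant number of sorted trees. This is a weighted form of selection from sorted lists (compare Frederickson and Johnson [7]). Order all items by decreasing efficiency, breaking ties by class and then by position.

**Algorithm 1** Evaluates the maximum in (10)

```
B' = B; the current subtree of each class is its whole tree
while at least two current subtrees are nonempty do
    let i be the first and i' the last of their root items
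    A = size of i + total size of the left subtrees of all these roots
    if A <= B' then
        pack i and its left subtree; update B' and the profit
        continue in the class of i with the right subtree of i
    else
        continue in the class of i' with the left subtree of i'
    end if
end while
fill B' greedily from the remaining subtree by one descent
```

**Lemma 5.1.** *For a constant number of classes, Algorithm 1 computes the greedy profit in $\mathcal O(\log n)$ time.*

*Proof.* Every remaining item that precedes $i$ lies in one of the left subtrees. If $A\le B'$, the greedy solution therefore packs $i$ and its left subtree completely. On the other hand, all items counted in $A$ precede $i'$. If $A>B'$, the greedy solution therefore uses neither $i'$ nor its right subtree. Each iteration takes constant time and descends one level in one tree. □

An optimal $x$ is recovered by solving the knapsack problem of the best candidate.

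For $q=1$ the same method has only $\mathcal O(n)$ candidates. If the number of different cost coefficients is fixed, split the classes further by $C_e$ and by the sign $\pm$ of the item. The order within a class is then independent of $\tau$, so sorting replaces the sweep. Altogether we have proved the following.

**Theorem 5.2.** *For arbitrary linear costs, every instance with $q=2$ can be solved in $\mathcal O(n^2\log n)$ time. For any fixed number of different cost coefficients, every instance with $q=1$ can be solved in $\mathcal O(n\log n)$ time.*

## 6 Conclusion

The $\mathcal O(n\log n)$ bound of [4] extends to any fixed number of cost coefficients. Under SETH, it fails in this generality as soon as one edge or one facility is added, and the optimal exponent for linear costs then becomes 2. Independently of any hypothesis, the dependence on the budget can have superquadratic complexity already on a path with unit costs.

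For unit costs and $q=2$ the exponent remains undetermined. By Theorem 3.4, a truly subquadratic algorithm on cacti with one cycle would carry over to 4-AP detection. That reduction uses a pendant path, so it does not cover two facilities on a cycle with unit costs.
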